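# STRICT OVERALL CONVEXITY IS EXACTLY WHAT PREVENTS SPURIOUS EDGES IN THE CONTINUUM GMC–TV DENOISER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linearly involved generalized minimax concave (GMC) penalty makes total variation (TV) nonconvex while the least squares cost stays convex. In this paper, we determine its effect on edges, for continuum denoising with isotropic TV and the standard design of the penalty. The cost has a nonconvexity parameter $\theta$ and is strictly convex exactly when $\theta<1$. We prove three results for this whole range. First, in dimension at most seven, the output inherits every local modulus of continuity of the data, up to a Lipschitz term and a factor of the optimal order $1/(1-\theta)$. This holds although the model has no comparison principle. Second, in every dimension and for bounded data of bounded variation, the edges of the output lie in those of the data up to a null set. Third, smooth, separated and sufficiently strong edges of a piecewise constant image survive bounded noise, and the mean of the data on each region is retained exactly. For every $\theta\ge1$, a sufficiently steep linear ramp is turned into a discontinuous function.

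***Index Terms***— Edge preservation, generalized minimax concave penalty, overall convexity, total variation, regularity of minimizers

## 1. INTRODUCTION

Piecewise smooth signals are often recovered by solving

$$\underset{\boldsymbol x\in\mathbb R^n}{\text{minimize}}\ \ \frac12\|\boldsymbol y-A\boldsymbol x\|^2+\mu\,\psi(D\boldsymbol x),\quad\mu>0,\tag{1}$$

where $D$ is a difference operator. An edge-preserving smoother has two duties: to retain the edges of the signal, and to invent no others. The TV smoother [1], with $\psi=\|\cdot\|_1$, fulfils the second duty [2, 3] but reduces contrast [4]. Nonconvex penalties can retain contrast, but they can also break a ramp into steps [5, 6].

Abe, Yamagishi and Yamada [7, 8] took $\psi$ to be Selesnick's GMC penalty $\Psi_B$ [9] and characterized the matrices $B$ that keep (1) convex. For $A=\mathrm I_n$, their design [7, Proposition 2] gives

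$$\mu\Psi_B(D\boldsymbol x)=\mu\|D\boldsymbol x\|_1-\min_{\boldsymbol v}\Big[\mu\|D\boldsymbol v\|_1+\frac\theta2\|\boldsymbol x-\boldsymbol v\|^2\Big],\tag{2}$$

which is the Moreau-enhanced TV of [10] (see [11] for images). The evidence for edge preservation in [7] is numerical, and convexity is imposed there so that a global minimizer can be computed. This leads us to ask: *does overall convexity also guarantee that the smoother treats edges correctly?*

A jump can be distinguished from a steep slope only in the continuum, so we study the continuum version of (2) on a domain in $\mathbb R^N$. We show that strict convexity, $\theta<1$, is necessary and sufficient for the absence of spurious edges (Corollary 1). The main result is a local continuity estimate for $N\le7$ (Theorem 1). Its constant does not depend on the size of the data or on their values outside the ball considered. In every dimension, we also bound the jumps of the output sharply for bounded BV data (Theorem 2), and show that smooth, separated, strong edges lose no contrast (Theorem 3).

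The closest earlier results concern the convex TV smoother. Caselles, Chambolle and Novaga proved jump inclusion [2] and, for $N\le7$, local Hölder regularity [3]. Continuity and Lipschitz estimates were developed further by Mercier [12] and Porretta [13]. Jump inclusion was extended to other regularizers by Valkonen [14] and by Chambolle and Łasica [15]. Exact reproduction of smooth shapes is known for TV with an $L^1$ data term [16], and change-point recovery is known for separable convexity-preserving penalties on a discrete line [17]. We know of no earlier estimate of the modulus of continuity for (2).

The difficulty is that the minimizer solves a system of two TV equations which does not preserve order. Chaining the known estimates for the two equations works only for $\theta<1/2$, whereas [10] and [7] use $\theta=0.7$ and $\theta=0.9$. We exploit the opposite signs of the two couplings. On a small ball, the two unknowns are monotone along a common direction, either in the same sense or in opposite senses. In each case one of the couplings has a favorable sign and can be discarded.

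## 2. PRELIMINARIES

### 2.1. Notation

Let $\Omega\subset\mathbb R^N$ be nonempty and open. The inner product and norm of $L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $B_r(x)$ for an open ball, $B_r:=B_r(0)$, $\mathrm{TV}(w):=|Dw|(\Omega)$ for the isotropic total variation, and $P(E):=\mathrm{TV}(1_E)$. The jump set of $w\in BV_{\rm loc}$ is $\Sigma_w$, and $[w]:=w^+-w^-$ is the jump across an oriented hypersurface (see [18]). A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$.

For $\lambda>0$, set

$$R_\lambda(g):=\arg\min_w\Big[\lambda\mathrm{TV}(w)+\tfrac12\|w-g\|^2\Big],$$

$$K:=\{p\in L^2\mid\langle p,w\rangle\le\mathrm{TV}(w)\text{ for all }w\in L^2\}.$$

Then $\partial\mathrm{TV}(w)=\{p\in K\mid\langle p,w\rangle=\mathrm{TV}(w)\}$.

We call $(w,p)$ a *calibrated pair* if $p\in\partial\mathrm{TV}(w-c)$ for some constant $c$. This property is preserved on passing to $(-w,-p)$, to $(aw+c',p)$ with $a>0$, and to $(w(x_0+\rho\,\cdot),\rho p(x_0+\rho\,\cdot))$ on the rescaled domain.

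### 2.2. Total variation and its Moreau envelope

**Fact 1** (see [18–20]).

*(a) For $\mu,\theta>0$, the function*

$$S(u):=\min_v\Big[\mu\mathrm{TV}(v)+\frac\theta2\|u-v\|^2\Big]=\max_{q\in K}\Big[\mu\langle q,u\rangle-\frac{\mu^2}{2\theta}\|q\|^2\Big]\tag{3}$$

*is differentiable, and $\frac\theta2\|\cdot\|^2-S$ is convex. The optimizers satisfy $v=R_{\mu/\theta}(u)$, $q\in\partial\mathrm{TV}(v)$ and $\nabla S(u)=\theta(u-v)=\mu q$.*

*(b) $\|R_\lambda(g)-R_\lambda(\tilde g)\|_\infty\le\|g-\tilde g\|_\infty$.*

*(c) (Chain rule) If $\phi$ is nondecreasing and Lipschitz, then $D\phi(w)=\beta\,Dw$ for a function $\beta$ with $0\le\beta\le\mathrm{Lip}(\phi)$.*

*(d) (Consequence of the coarea formula) If $(w,p)$ is calibrated, then for almost every $t$ the set $E_t:=\{w>t\}$ has finite perimeter, and*

$$P(F)-P(E_t)\ge\int p\,(1_F-1_{E_t})\quad\text{whenever }F\triangle E_t\Subset\Omega.\tag{4}$$

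Only levels $t$ satisfying (d) are used below.

## 3. EDGE PRESERVATION UNDER OVERALL CONVEXITY

### 3.1. The continuum model and the main theorems

**Problem 1** (Continuum GMC–TV denoiser). For $f\in L^2(\Omega)$ and $\mu,\theta>0$,

$$\underset{u\in L^2(\Omega)}{\text{minimize}}\ \ J(u)=J_{\theta,\mu}(u):=\frac12\|u-f\|^2+\mu\mathrm{TV}(u)-S(u).$$

**Proposition 1.** *$J$ is convex if and only if $\theta\le1$. It is strictly convex on its domain if and only if $\theta<1$, and then it has a unique minimizer. For $\theta\le1$, a function $u$ is a minimizer if and only if there are $v,p,q\in L^2$ with*

$$\begin{aligned}(1-\theta)u+\mu p&=f-\theta v,&\quad p&\in\partial\mathrm{TV}(u),\\ \theta v+\mu q&=\theta u,&q&\in\partial\mathrm{TV}(v).\end{aligned}\tag{5}$$

*Proof.* By Fact 1(a), $J-\frac{1-\theta}2\|\cdot\|^2$ is convex and lower semicontinuous. This gives the "if" statements and the unique minimizer. For $\theta\le1$, (5) is the condition $0\in\partial J(u)$. Conversely, choose a nonzero $u\in(\mu/\theta)K$ with finite TV, such as the divergence of a small test field. For $s\in[0,1]$ we have $S(su)=\theta s^2\|u\|^2/2$, so $J(su)$ has second derivative $(1-\theta)\|u\|^2$. ∎

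In the next three theorems, $\theta\in(0,1)$ and $u$ is the minimizer of $J$.

**Theorem 1** (Continuity is inherited). *Let $N\le7$. Suppose that $|f(x)-f(y)|\le\omega(|x-y|)$ on a ball $B_R(x_*)\subset\Omega$, where $\omega$ is a modulus. Then $u$ has a continuous representative on $B_{R/2}(x_*)$, and on that ball*

$$|u(x)-u(y)|\le\frac{C_N}{1-\theta}\Big(\omega(|x-y|)+\frac{\mu|x-y|}{R^2}\Big),\tag{6}$$

*where $C_N$ depends only on $N$. In particular, if $f$ has modulus $\omega$ on $\Omega=\mathbb R^N$, then $u$ has modulus $C_N\omega/(1-\theta)$ for every $\mu$.*

Remark that $R_\lambda$ does not increase Lipschitz constants on $\mathbb R^N$. Applied to both lines of (5), this yields only $(1-\theta)\mathrm{Lip}(u)\le\mathrm{Lip}(f)+\theta\,\mathrm{Lip}(u)$, which is void for $\theta\ge1/2$.

**Theorem 2** (No new edges). *Let $N\ge1$ and $f\in L^2\cap BV_{\rm loc}\cap L^\infty_{\rm loc}$. Orient $\Sigma_u$ so that $[u]>0$, and let $v$ be as in (5). Then, $\mathcal H^{N-1}$-almost everywhere on $\Sigma_u$,*

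$$0\le[v]\le[u],\qquad(1-\theta)[u]+\theta[v]\le[f].\tag{7}$$

*Hence $\mathcal H^{N-1}(\Sigma_u\setminus\Sigma_f)=0$, and $[u]\le[f]/(1-\theta)$ almost everywhere on $\Sigma_u$.*

**Theorem 3** (Strong edges lose no contrast). *Let $N\ge1$ and let $\Omega$ be bounded and connected. Let $\Gamma\subset\Omega$ be a compact $C^2$ hypersurface without boundary, possibly disconnected, with reach at least $r$ and $\mathrm{dist}(\Gamma,\partial\Omega)>r$. Let $f_0$ be constant on each component $\Omega_i$ of $\Omega\setminus\Gamma$, with jumps of size at least $H$ across $\Gamma$. Suppose that*

$$\|f-f_0\|_\infty\le\eta,\qquad H>2\eta+\frac{2N\mu}{\theta r}.\tag{8}$$

*Then we have:*

*(a) $\int_{\Omega_i}\Phi(u)\le\int_{\Omega_i}\Phi(f)$ for every $i$ and every convex $\Phi:\mathbb R\to\mathbb R$. In particular, $u$ and $f$ have the same mean on each $\Omega_i$, $\|u-f_0\|_\infty\le\eta$, and $u=f_0$ if $f=f_0$.*

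*(b) If data $f_k$ satisfy (8) and converge weakly in $L^2$ to $f_0$, then the minimizers converge strongly to $f_0$, with $\mu$ fixed.*

Part (b) says that rapidly oscillating noise is removed with no remaining bias. In contrast, $R_\mu(f_0)\ne f_0$ for every $\mu>0$ and every nonconstant $f_0$.

### 3.2. How to prove continuity without a comparison principle

In the proofs of Theorems 1 and 2 we assume $N\ge2$. The case $N=1$ follows by extending all functions constantly to $\Omega\times(-T,T)$, which preserves (5).

**Lemma 1** (Local bound). *Let (5) hold with $\mu=1$ and $\theta\in(0,1)$, up to a common additive constant in $f,u,v$. If $|f|\le1$ on $B_4\subset\Omega$, then $|u|+\theta|v|+|p|+|q|\le\Lambda$ on $B_2$, where $\Lambda$ depends only on $N$.*

*Proof.* Let $(w,\pi)$ be calibrated, let $\phi$ be nondecreasing and Lipschitz, and let $0\le\chi\in C_c^1(\Omega)$. By Fact 1(c), for small $\varepsilon>0$,

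$$\mathrm{TV}(w-\varepsilon\chi\phi(w))\le\mathrm{TV}(w)-\varepsilon\int\chi\,d|D\phi(w)|+\varepsilon\int|\phi(w)||\nabla\chi|.$$

The subgradient inequality therefore gives

$$\langle\pi,\chi\phi(w)\rangle\ge\int\chi\,d|D\phi(w)|-\int|\phi(w)||\nabla\chi|.\tag{9}$$

Since $q\in K$, we also have

$$\langle q,\chi\phi(u)\rangle\le\int\chi\,d|D\phi(u)|+\int|\phi(u)||\nabla\chi|.$$

By (5), $u-f=q-p$. When we subtract (9) for $(u,p)$, the variation terms cancel:

$$\int\chi\,(u-f)\phi(u)\le2\int|\phi(u)||\nabla\chi|.$$

Put $m=2N$ and $\chi=\zeta^m$, where $\zeta\in C_c^1(B_4;[0,1])$ equals $1$ on $B_3$. Let $\phi$ be the $(m-1)$th power of the truncation to $[-k,k]$. Hölder's inequality and $k\to\infty$ yield

$$\|\zeta u\|_m\le\|\zeta f\|_m+2m\|\nabla\zeta\|_m.$$

In the same way, (9) for $(\theta v,q)$ and the identity $\theta v-\theta u=-q$ give $\|\zeta\theta v\|_m\le\|\zeta u\|_m+m\|\nabla\zeta\|_m$. Thus $u,\theta v,p,q$ are bounded in $L^{2N}(B_3)$ by a dimensional constant.

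Now let $(w,\pi)$ be one of $\pm(u,p)$ and $\pm(\theta v,q)$. For $t>0$, set $V(s):=|\{w>t\}\cap B_s|$, so that $V(3)\le Ct^{-2N}$. Take $F=E_t\setminus B_s$ in (4). The isoperimetric and Hölder inequalities give, for almost every $s<3$,

$$cV^{1-1/N}\le P(E_t\cap B_s)\le2V'+CV^{1-1/(2N)}.$$

For $t$ above a dimensional constant, the last term is at most half of the left side. If $V(2)>0$, it follows that $(V^{1/N})'\ge c/(4N)$ on $(2,3)$. For large $t$ this contradicts $V(3)\le Ct^{-2N}$. Hence $u$ and $\theta v$ are bounded on $B_2$ by a dimensional constant, and (5) bounds $p$ and $q$. ∎

**Lemma 2** (Local monotonicity). *Let $2\le N\le7$, and let $(w,\pi)$ be calibrated with $|\pi|\le\Lambda$ on $B_2\subset\Omega$. There are $r=r(N,\Lambda)\in(0,1)$ and a unit vector $e$ such that, on $B_r$, $w$ is nondecreasing along every direction within angle $5\pi/12$ of $e$.*

*Proof.* By (4), the sets $E_t$ are $\Lambda$-minimal in $B_2$ (see Fact 2 in the Appendix). We claim that there is $r=r(N,\Lambda)$ such that the inner normals of any $\Lambda$-minimal sets $E\subset F$ satisfy

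$$|\nu_E(x)-\nu_F(y)|\le1/4\quad(x\in\partial E\cap B_r,\ y\in\partial F\cap B_r).$$

Otherwise, take counterexamples with $r\to0$. By Fact 2, a subsequence converges to two nested sets with $C^1$ boundaries through $0$ and different normals there. This is impossible, because their tangent half-spaces are nested.

Let $e$ be the normal at one point of some $\partial E_t\cap B_r$, or any unit vector if there is no such point. All normals of the level sets in $B_r$ are then within $1/4$ of $e$. Since $\cos(5\pi/12)>1/4$ and $Dw=\int D1_{E_t}\,dt$, the lemma follows. ∎

The next lemma uses the idea, from [3], of studying the gap between two level surfaces. For our purpose it is essential that the hypothesis on $g$ is one-sided and concerns a single direction.

**Lemma 3** (One-sided estimate). *Let $(w,p)$ be calibrated, put $g:=w+p$, and let $a$ be a unit vector. Assume that, on $B_r\subset\Omega$:*

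*(i) $w$ is nondecreasing along every direction within angle $\pi/6$ of $a$;*

*(ii) on almost every line parallel to $a$, a representative of $g$ satisfies $g(x+sa)-g(x)\le\omega(s)$ for $s>0$, where $\omega$ is a modulus.*

*Then $w$ has a continuous representative on $B_{r/20}$, and on that ball*

$$|w(x)-w(y)|\le C(N,r)\big(\omega(|x-y|)+|x-y|\big).$$

*Proof.* Choose coordinates $x=(x',x_N)$ with $a$ as the last axis. Let $x,y\in B_{r/20}$ be Lebesgue points of $w$, and take levels $w(x)<t_1<t_2<w(y)$.

Let $G_j$ be the set of density-one points of $E_{t_j}$ in $B_r$, and define

$$h_j(z'):=\inf_{\xi\in G_j}\big(\xi_N+2|z'-\xi'|\big).$$

These functions are $2$-Lipschitz, and $h_1\le h_2$. By (i), $G_j$ is stable within $B_r$ under adding vectors $\xi$ with $\xi_N\ge2|\xi'|$. It therefore contains all points of $B_r$ strictly above the graph of $h_j$, and none strictly below.

Since $x\notin G_1$ and $y\in G_2$, we have $x_N\le h_1(x')$ and $h_2(y')\le y_N$. Consequently both graphs over $B':=\{|z'|<r/10\}$ lie in $B_{r/2}$, and the gap $\gamma:=h_2-h_1\ge0$ satisfies

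$$\gamma(x')\le3|x-y|.\tag{10}$$

Let $0\le\psi\in C_c^1(B')$, and let $\varepsilon>0$ be small. Add the layer $Q_1:=\{h_1-\varepsilon\psi<z_N<h_1\}$ to $E_{t_1}$, and remove the layer $Q_2:=\{h_2<z_N<h_2+\varepsilon\psi\}$ from $E_{t_2}$. We have $p\ge g-t_1$ on $Q_1$ and $p\le g-t_2$ on $Q_2$. Each vertical fibre of $Q_2$ is the corresponding fibre of $Q_1$ shifted up by $\gamma+\varepsilon\psi$. Write $\mathcal A(h):=\int_{B'}\sqrt{1+|\nabla h|^2}$. By (4) and (ii),

$$\mathcal A(h_1-\varepsilon\psi)-\mathcal A(h_1)+\mathcal A(h_2+\varepsilon\psi)-\mathcal A(h_2)\ge\int_{Q_1}p-\int_{Q_2}p\ge\varepsilon\int_{B'}\big(t_2-t_1-\omega(\gamma+\varepsilon\psi)\big)\psi.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain

$$\int_{B'}M\nabla\gamma\cdot\nabla\psi\ge\int_{B'}\big(t_2-t_1-\omega(\gamma)\big)\psi.\tag{11}$$

Here $M$ is the Hessian of $\sqrt{1+|\cdot|^2}$ averaged over the segment from $\nabla h_1$ to $\nabla h_2$, so $5^{-3/2}\mathrm I\preceq M\preceq\mathrm I$. By density, (11) holds for all nonnegative $\psi\in H_0^1(B')$.

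Take $b,c_1,C_1$ from Fact 3 in the Appendix, and put $\sigma:=4|x-y|/c_1$. Suppose that $t_2-t_1\ge\sigma+\omega(C_1\sigma)$. Test (11) with $\psi=(\sigma b-\gamma)_+$. Since $\gamma\le C_1\sigma$ wherever $\psi>0$,

$$\int M\nabla\psi\cdot\nabla\psi\le\int\big(\sigma+\omega(C_1\sigma)-(t_2-t_1)\big)\psi\le0.$$

Thus $\gamma\ge\sigma b$ almost everywhere. By continuity, $\gamma(x')\ge c_1\sigma=4|x-y|$, which contradicts (10).

Hence $t_2-t_1<\sigma+\omega(C_1\sigma)$. To finish, let $t_1\to w(x)$ and $t_2\to w(y)$, and use $\omega(ks)\le\max\{k,1\}\,\omega(s)$. ∎

*Proof of Theorem 1.* **Step 1 (Unit scale).** Assume the setting of Lemma 1, and let $f$ have modulus $\omega$ on $B_4$. Lemma 2 gives a radius $r=r(N)$ and directions $e_u,e_v$ for $u,v$.

*Case $e_u\cdot e_v\ge0$.* Let $a$ be the unit vector along $e_u+e_v$. It is within angle $\pi/4$ of both $e_u$ and $e_v$. Since $\pi/4+\pi/6=5\pi/12$, the pair $((1-\theta)u,p)$ satisfies (i). Since $v$ is nondecreasing along $a$, the function $g=f-\theta v$ satisfies (ii). Lemma 3 gives

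$$(1-\theta)|u(x)-u(y)|\le C\big(\omega(|x-y|)+|x-y|\big)\tag{12}$$

on $B_{r/20}$.

*Case $e_u\cdot e_v<0$.* Let $a$ be the unit vector along $e_v-e_u$. It is within angle $\pi/4$ of both $e_v$ and $-e_u$. Now $(\theta v,q)$ satisfies (i), and $g=\theta u$ is nonincreasing along $a$. Lemma 3 with the zero modulus shows that $\theta v$ is $C$-Lipschitz on $B_{r/20}$. Therefore $f-\theta v$ has modulus $\omega(s)+Cs$ on that ball. Apply Lemma 3 there to $((1-\theta)u,p)$ with the direction $e_u$. This gives (12) on $B_{r/400}$.

In both cases $C$ depends only on $N$.

**Step 2 (Scaling).** Let $\rho$ be the largest number in $(0,R/8]$ with $\rho\,\omega(\rho)\le\mu/4$. Fix $x_0\in B_{R/2}(x_*)$. Replace each $w\in\{f,u,v\}$ by

$$\frac\rho\mu\big(w(x_0+\rho\,\cdot)-f(x_0)\big),$$

and replace $p,q$ by $\rho p(x_0+\rho\,\cdot)$ and $\rho q(x_0+\rho\,\cdot)$. The new functions satisfy the hypotheses of Lemma 1, since $\rho\,\omega(4\rho)\le\mu$.

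Return to the original variables, and let $x,y\in B_{R/2}(x_*)$ and $\ell:=|x-y|$. If $\ell<r\rho/400$, we use (12) with $x_0=x$. Otherwise we use the bound $|u-f|\le C\mu/\rho$ from Lemma 1. In either case,

$$(1-\theta)|u(x)-u(y)|\le C\Big(\omega(\ell)+\frac\mu\rho\min\Big\{\frac\ell\rho,1\Big\}\Big).$$

If $\rho=R/8$, the last term is at most $64\mu\ell/R^2$. If $\rho<R/8$, then $\mu/\rho=4\omega(\rho)$, and the last term is at most $4\omega(\ell)$ because $\omega$ is concave and nondecreasing. This proves (6). The statement on $\mathbb R^N$ follows by letting $R\to\infty$. ∎

### 3.3. How edges are transmitted

For Theorem 2, we combine Lemma 1 and the signs in (5) with two-sided inner variations, a technique due to [14, 15].

*Proof of Theorem 2.* By Lemma 1, rescaled to small balls, $u,v,p,q$ are locally bounded. By (5), $p,q\in BV_{\rm loc}$. We first show that

$$[p][u]\ge0\quad\mathcal H^{N-1}\text{-a.e. on }\Sigma_u.\tag{13}$$

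Fix a unit vector $e$ and $0\le\zeta\in C_c^\infty(\Omega)$, and set $u_\tau(x):=u(x+\tau\zeta(x)e)$. By the change of variables formula, $\mathrm{TV}(u_\tau)$ is a smooth function of $\tau$ near $0$. The subgradient inequality thus gives

$$\langle p,u_\tau+u_{-\tau}-2u\rangle\le O(\tau^2).$$

On almost every line parallel to $e$, both $u$ and $p$ are locally of bounded variation. On such a line, Fubini's theorem gives, as $\tau\downarrow0$,

$$\frac1\tau\int p\,(u_{\pm\tau}-u)\longrightarrow\pm\int\zeta(s)\,p(s\mp0)\,dDu(s).$$

The quotients are bounded by a constant times the variation of $u$ on the line. Dominated convergence and the slicing theorem [18, Theorem 3.108] now yield

$$\int_{\Sigma_u}\zeta\,[p][u]\,|\nu\cdot e|\,d\mathcal H^{N-1}\ge0.$$

Since $\zeta$ and $e$ are arbitrary, (13) follows. The same argument gives $[q][v]\ge0$ on $\Sigma_v$, and $[v]=0$ almost everywhere on $\Sigma_u\setminus\Sigma_v$.

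By the second line of (5), $([u]-[v])[v]\ge0$, that is, $0\le[v]\le[u]$. By the first line and (13), $[f]-(1-\theta)[u]-\theta[v]=\mu[p]\ge0$. ∎

*Proof of Theorem 3.* (a) Let $\delta$ be the signed distance to $\Gamma$ in its $r$-neighborhood, positive on the side where $f_0$ is larger. The field $z:=(1-|\delta|/r)_+\nabla\delta$ is Lipschitz and compactly supported, and it equals the unit normal on $\Gamma$. Moreover $|\Delta\delta|\le(N-1)/(r-|\delta|)$. Hence $p_0:=-\operatorname{div}z$ satisfies

$$p_0\in\partial\mathrm{TV}(f_0),\qquad|p_0|\le N/r.$$

In particular, $f_0=R_{\mu/\theta}(f_0+\mu p_0/\theta)$.

Choose $\eta'>\eta$ for which the strict inequality in (8) still holds. For the moment, let $u$ denote the minimizer of $J$ over $\mathcal C:=\{w\mid\|w-f_0\|_\infty\le\eta'\}$, and take $v,q$ from Fact 1(a). Fact 1(b) gives $\|v-f_0\|_\infty\le\eta'+N\mu/(\theta r)$. Therefore both $[u]$ and $[v]$ are bounded below by a positive constant on $\Gamma$.

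Let $\phi$ be nondecreasing and Lipschitz. Put

$$w:=\phi(u)1_{\Omega_i},\qquad L:=|Dw|(\Omega\setminus\Gamma)+\int_\Gamma[w]\,d\mathcal H^{N-1}.$$

Small multiples of $w$ do not change the signs of the jumps on $\Gamma$. Using Fact 1(c), we get, for small $\varepsilon>0$,

$$\mathrm{TV}(u-\varepsilon w)=\mathrm{TV}(u)-\varepsilon L,\qquad\mathrm{TV}(v+\varepsilon w)\le\mathrm{TV}(v)+\varepsilon L.$$

The second relation implies $\langle q,w\rangle\le L$. Thus

$$\frac{d}{d\varepsilon}J(u-\varepsilon w)\Big|_{0+}=-\langle u-f,w\rangle-\mu L+\mu\langle q,w\rangle\le-\langle u-f,w\rangle.$$

Whenever $u-\varepsilon w\in\mathcal C$ for small $\varepsilon$, it follows that

$$\int_{\Omega_i}(u-f)\,\phi(u)\le0.\tag{14}$$

Let $c_i$ be the value of $f_0$ on $\Omega_i$. The choices $\phi(s)=(s-c_i-\eta)_+$ and $\phi(s)=-(c_i-\eta-s)_+$ are feasible, and both satisfy $(u-f)\phi(u)\ge\phi(u)^2$. Hence $\|u-f_0\|_\infty\le\eta<\eta'$.

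Every bounded direction is therefore feasible, so (14) holds for all $\phi$. By convexity, $u$ minimizes $J$ among bounded functions. By truncation, it is the unconstrained minimizer.

For a convex $\Phi$ with Lipschitz derivative, integrate $\Phi(u)-\Phi(f)\le\Phi'(u)(u-f)$ and use (14). A general convex $\Phi$ follows by uniform approximation on a bounded interval.

(b) Taking $\phi(s)=s-c_i$ in (14) and summing over $i$ gives

$$\|u_k-f_0\|^2\le\langle f_k-f_0,u_k-f_0\rangle.$$

The functions $u_k,v_k,p_k$ are uniformly bounded, and hence so is $\mathrm{TV}(u_k)=\langle p_k,u_k\rangle$. Thus $(u_k)$ is relatively compact in $L^2$, and the right side tends to zero. ∎

## 4. EXPLICIT SOLUTIONS AND SHARPNESS

To see what happens at the convexity threshold, let $\Omega=(-1,1)^N$, and let $f$ be a bounded nondecreasing function of $x_1$. Let $f_\lambda$ be $f$ clipped to $[c_-(\lambda),c_+(\lambda)]$, where

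$$\int_{-1}^1(f-c_+)_+\,dx_1=\int_{-1}^1(c_--f)_+\,dx_1=\lambda.$$

We use this notation only when $c_-<c_+$. For $f=kx_1$, this means $k>2\lambda$.

**Proposition 2.**

*(a) If $\theta<1$ and $f_{\mu/\theta}$ is defined, the minimizer is*

$$u=\frac{f_\mu-\theta f_{\mu/\theta}}{1-\theta}.$$

*(b) Let $\theta\ge1$, $\lambda:=\mu/\sqrt\theta$, and $f=kx_1$ with $k>2\lambda$. Put $a:=1-\sqrt{2\lambda/k}$. Then $J_{\theta,\mu}$ has the unique minimizer*

$$u=\begin{cases}kx_1,&|x_1|<a,\\ \operatorname{sign}(x_1)\,k(1+a)/2,&|x_1|>a,\end{cases}$$

*which jumps by $\sqrt{\lambda k/2}$ at $x_1=\pm a$.*

*Proof.* We use the following observation. Suppose that a function $g(x_1)$ is nonpositive with integral $-1$ on $(-1,a_-)$, zero on $(a_-,a_+)$, and nonnegative with integral $1$ on $(a_+,1)$. Then $z_g:=\int_{x_1}^1g$ takes values in $[0,1]$, vanishes at $\pm1$, and satisfies $\langle g,w\rangle=\int z_g\,dD_1w$ for $w$ of finite TV. Hence $g\in\partial\mathrm{TV}(w)$ for every nondecreasing $w(x_1)$ that is constant on each of the two outer intervals.

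(a) Take $v=f_{\mu/\theta}$, $\mu p=f-f_\mu$ and $\mu q=\theta(f_\mu-v)/(1-\theta)$. The observation applies to $(u,p)$ and to $(v,q)$, because $\theta(\mu/\theta-\mu)/(1-\theta)=\mu$. Thus (5) holds.

(b) First consider $J_{1,\lambda}$. Take $v=f_\lambda$, $\lambda p=f-v$ and $\lambda q=u-v$. By the observation, $p$ and $q$ both belong to $\partial\mathrm{TV}(u)\cap\partial\mathrm{TV}(v)$. So (5) holds and $u$ is a minimizer.

Let $(\tilde u,\tilde v,\tilde p,\tilde q)$ be another solution of (5). Monotonicity of $\partial\mathrm{TV}$, applied to the two lines, gives

$$\|v-\tilde v\|^2\le\langle u-\tilde u,v-\tilde v\rangle\le0.$$

Therefore $\tilde v=v$ and $\tilde p=p$. Since $z_p<1$ on the two outer slabs, $\tilde u$ is constant on each of them, and so is $\tilde q$. On the middle slab, $v$ has a nonzero constant gradient, so differentiating TV along test functions gives $\tilde q=0$ there. The identities $\int\tilde q=0$ and $\langle\tilde q,v\rangle=\mathrm{TV}(v)$ determine the two remaining constants. Hence $\tilde q=q$ and $\tilde u=u$.

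For general $\theta\ge1$, (3) gives

$$J_{\theta,\mu}(w)=\frac12\|w-f\|^2+\min_{g\in K}\Big[\mu\big(\mathrm{TV}(w)-\langle g,w\rangle\big)+\frac{\lambda^2}2\|g\|^2\Big].$$

Since $\mu\ge\lambda$, we have $J_{\theta,\mu}\ge J_{1,\lambda}$. Equality holds at $u$, because the optimizer $g=q$ for $J_{1,\lambda}(u)$ satisfies $\langle q,u\rangle=\mathrm{TV}(u)$. Thus $u$ is also the unique minimizer of $J_{\theta,\mu}$. ∎

In (a), on the band where $c_+(\mu/\theta)<f<c_+(\mu)$, slopes and jumps are multiplied by exactly $1/(1-\theta)$. This has three consequences:

- A ramp with a small jump inside the band attains the bound $[u]=[f]/(1-\theta)$ of Theorem 2.
- The ramp $f=kx_1$, with a ball of radius $\sqrt{2\mu/k}$ centered in the band, shows that the order $1/(1-\theta)$ in (6) is optimal.
- Raising the ramp slightly inside the band raises $c_+(\mu/\theta)$ and leaves $c_+(\mu)$ unchanged. This lowers the top plateau of $u$, so the denoiser does not preserve order.

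Combining Propositions 1 and 2 with Theorems 1 and 2 answers the question of Section 1.

**Corollary 1.** *For $\Omega=(-1,1)^N$ and any $\mu,\theta>0$, the following are equivalent:*

*(a) $J$ is strictly convex, that is, $\theta<1$.*

*(b) For every $f\in BV\cap L^\infty$, $J$ has a minimizer $u$ with $\mathcal H^{N-1}(\Sigma_u\setminus\Sigma_f)=0$.*

*If $N\le7$, they are also equivalent to:*

*(c) For every continuous $f\in L^2$, $J$ has a continuous minimizer.*

## 5. CONCLUDING REMARK

For the continuum GMC–TV denoiser, the threshold for strict convexity is also the threshold for creating edges (Corollary 1). Below it, the margin $1-\theta$ controls how much the data can be steepened (Theorems 1 and 2), and smooth, separated, strong edges keep their contrast (Theorem 3). These results concern denoising with isotropic TV and the design (2). We make no claim for general $A$ and $B$. The restriction $N\le7$ enters only through Lemma 2, and we have not proved Theorem 1 for $N\ge8$.

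### Appendix

A set $E$ is *$\Lambda$-minimal* in $B_2$ if $P(E;B_2)\le P(F;B_2)+\Lambda|E\triangle F|$ whenever $E\triangle F\Subset B_2$. Its boundary $\partial E$ is understood as the support of $D1_E$.

**Fact 2** (Almost minimal boundaries [21, Chapters 21, 26 and 28]). *Let $2\le N\le7$. Every $\Lambda$-minimal set in $B_2$ has a $C^1$ boundary in $B_2$. Every sequence of such sets has a subsequence $E_k$ converging in $L^1_{\rm loc}(B_2)$ to a $\Lambda$-minimal set $E$. If, in addition, $x_k\in\partial E_k$ and $x_k\to x\in B_2$, then $x\in\partial E$ and $\nu_{E_k}(x_k)\to\nu_E(x)$.*

**Fact 3** (Torsion function; see [22, Theorems 8.16 and 8.18]). *Let $B'\subset\mathbb R^{N-1}$ be a ball, and let $M$ be a measurable symmetric matrix field with $5^{-3/2}\mathrm I\preceq M\preceq\mathrm I$. The solution $b\in H_0^1(B')$ of $-\operatorname{div}(M\nabla b)=1$ satisfies $0\le b\le C_1$ on $B'$, and $b\ge c_1>0$ on the concentric ball of half the radius. The constants depend only on $N$ and the radius.*

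The lower bound follows from the weak Harnack inequality and the upper bound, because $\int b=\max_{\psi\in H_0^1}\int(2\psi-M\nabla\psi\cdot\nabla\psi)$ is at least its value for $M=\mathrm I$. On an interval, both bounds follow by direct integration.
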